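# Universality of Non-Linear Low-Rank Matrix Estimation, One Entry at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimation of a rank-one matrix observed through a non-linear noisy channel whose first non-zero Fisher coefficient has order $k_F$. Mergny, Ko, Krzakala and Zdeborová showed that, at the critical scaling, the free energy is within $O(N^{-1/(2k_F)})$ of that of a Gaussian spiked model. We give a short proof, which consists of an elementary estimate for a single observation and a telescoping sum. It uses no Fisher identities, no random matrix bounds and no concentration of measure. It gives the same rate under weaker conditions than the original proof uses, uniformly in the signal and the prior. We also derive the universality of the overlap, the minimal mean squared error (MMSE) and the spiked structure of the Fisher matrix.

## 1 Introduction and Related Work

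Many inference problems, among them community detection and sparse PCA, ask for a vector $\mathbf x\in\mathbb R^N$ given noisy measurements of the products $x_ix_j$. When each measurement carries little information, the details of the noise disappear in high dimension. For $Y_{ij}\sim p_{\rm out}(\cdot\mid x_ix_j/\sqrt N)$, the limiting mutual information depends on the channel only through its Fisher information [12, 15].

Mergny, Ko, Krzakala and Zdeborová [16] extended this principle to channels whose Fisher information vanishes. If the log-likelihood first responds to its input at order $k=k_F$, they compare

$$
Y_{ij}\sim p_{\rm out}\big(\cdot\mid N^{-1/(2k)}x_ix_j\big)
\qquad\text{with}\qquad
\widetilde Y_{ij}=\frac{x_i^kx_j^k}{\sqrt N}+\sqrt\Delta\,G_{ij},
\tag{1.1}
$$

where the $G_{ij}$ are independent standard Gaussians and $1/\Delta$ is the Fisher coefficient of order $k$. Their main theorem [16, Thm. 3.3] says that the two free energies differ by $O(N^{-1/(2k)})$.

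Their proof expands the log-likelihood to order $2k$ and computes the means of the coefficients with Bell polynomials. It removes the fluctuations of $k$ of these coefficients by concentration bounds for operator norms. It then invokes disorder universality for spin glasses, and corrects the means and variances by a further interpolation.

In this work we show that one replacement argument suffices, provided it is applied to the exact likelihood ratios. Adding an observation multiplies the partition function by an average of likelihood ratios, say $1+u$. Under the null law, $u$ has mean *exactly* zero. The expectation of $\log(1+u)$ therefore starts at second order, where only the leading term of the channel matters. The Taylor coefficients of orders $k+1,\dots,2k$ never have to be computed or removed.

**Main Contributions —**

1. We prove the Gaussian approximation of the free energy with the rate of [16] (Theorem 3.1). The whole proof is Appendix A, and it relies on no result from the literature beyond the inequalities of Jensen, Hölder and Minkowski.
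2. The bound is uniform over the reference measure. It thus covers the mutual information and the constrained free energies, and it carries the overlap and the MMSE over from the Gaussian model (Corollary 3.2).
3. Our hypothesis follows from the conditions used in the proof in [16]. It also covers the absolute value channel, which those conditions exclude.
4. We obtain the spiked decomposition of the Fisher matrix from a single coupling (Theorem 3.3).

**Further Related works —** For $k=1$, channel universality was predicted in [15]. It was proved for the two-group block model in [5], for smooth channels in [12], and for mismatched and constrained models in [9]. The proofs in [9, 12] are the closest antecedents of [16] and have the same three stages: a Taylor expansion, an operator norm bound, and a replacement of the disorder. Zou and Reeves have recently treated tensor models by generic chaining [18] and given Gaussian comparison theorems for posterior inference [19]. We know these two preprints only from excerpts and claim no priority over them for the generality of Theorem 3.1.

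The tools we combine are classical. Replacing one variable at a time is Lindeberg's method; see [3, 4, 11] for universality of free energies. Expanding the logarithm of a Gibbs average edge by edge is standard for diluted spin glasses [8]. Lemma A.1 is a quantitative variant of the weak-signal expansion of mutual information [10, 17]. Kunisky [13] uses inner products of centered likelihood ratios to prove channel universality for low-degree testing.

## 2 Model and Assumptions

### 2.1 Notations

The channel is a family of laws $P_w$ with positive densities $p_{\rm out}(y\mid w)=e^{g(y,w)}$ with respect to a common measure. We write $\mathbb E_w$ for the expectation under $P_w$ and $\|\cdot\|_p$ for the norm of $L^p(P_0)$. The entrywise power of $\mathbf x$ is $\mathbf x^k$, and $\pi_k$ is the law of $x^k$ when $x\sim\pi$. Constants may change from line to line and never depend on $N$.

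### 2.2 Structure of the Model

The signal is $\mathbf x\sim\pi^{\otimes N}$, and $\mathbf m$ denotes an integration variable. Set

$$
W_{ij}=N^{-1/(2k)}x_ix_j,\qquad M_{ij}=N^{-1/(2k)}m_im_j .
$$

Given $\mathbf x$, the observations $Y_{ij}\sim P_{W_{ij}}$, $i<j$, are independent. This is the critical scaling $\beta_{\rm cr}=\frac12(1-1/k)$ of [16].

### 2.3 Definitions

The log-likelihood ratio and the likelihood ratio are

$$
\ell_w(y)=g(y,w)-g(y,0),\qquad L_w=e^{\ell_w},\qquad\text{so that}\quad \mathbb E_0L_w=1 .
$$

Write $g^{(j)}=\partial_w^jg$. The *critical Fisher index* $k=k_F$ is the least $j\ge1$ for which $g^{(j)}(\cdot,0)$ is not $P_0$-almost surely zero. The *score* and the *Fisher coefficient* are

$$
S=\frac{g^{(k)}(\cdot,0)}{k!},\qquad \frac1\Delta=\mathbb E_0S^2 .
$$

### 2.4 Assumptions

**Hypothesis 2.1 (Bounded Signal).** *The prior $\pi$ is supported in a fixed interval $[-b,b]$.*

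**Hypothesis 2.2 (Leading Order of the Channel).** *We have $\|S\|_3<\infty$ and, as $w\to0$,*

$$
\|\ell_w-w^kS\|_3=O(|w|^{k+1}),\qquad \|L_w-1\|_3=O(|w|^k).
$$

The proof in [16] uses the following three conditions.

- **(a)** $g^{(2k+1)}(y,w)$ is bounded, uniformly in $y$ and in $w$ near $0$ [16, proof of Lem. B.3].
- **(b)** $g^{(j)}(\cdot,0)$ is bounded for $k<j\le2k$ [16, Lem. B.4].
- **(c)** The score has a finite third moment [16, Lem. B.2].

The printed hypothesis [16, Hyp. 2.2] records only part of this list, and Appendix D shows that it does not suffice by itself. We therefore read the theorem of [16] as assuming (a)–(c). By Taylor's formula, (a) and (b) give constants $C$ and $w_0>0$ such that

$$
|\ell_w-w^kS|\le C|w|^{k+1}\quad P_0\text{-a.s.},\qquad |w|\le w_0 .
\tag{2.1}
$$

**Lemma 2.1 (A Sufficient Condition).** *If $\|S\|_3<\infty$ and (2.1) holds, then Hypothesis 2.2 holds. In particular, it holds under (a)–(c).*

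The proof is in Appendix A.4.

### 2.5 Examples

**The Gaussian channel —** Let $\widetilde P_w=\mathsf N(w^k,\Delta)$, which gives the second model in (1.1). Its log-likelihood ratio is $w^ky/\Delta-w^{2k}/(2\Delta)$. Lemma 2.1 applies, with index $k$, score $y/\Delta$ and Fisher coefficient $1/\Delta$.

**Example with $k_F=2$ —** For $Y=|G+w|$ we have $\ell_w(y)=\log\cosh(wy)-w^2/2$ and $S(y)=(y^2-1)/2$. Condition (b) fails, because $g^{(4)}(y,0)=-2y^4$. Hypothesis 2.2 holds, because for $|w|\le1/2$,

$$
|\ell_w-w^2S|\le w^4y^4/12,\qquad \ell_w\le L_w-1\le e^{w^2y^2/2}-1\le4w^2e^{y^2/8}.
$$

**Example with $k_F=3$ —** Let $Y=Z+f_0(w)$, with Student noise $Z$ and a smooth function $f_0(w)=w^3/3+O(w^4)$. The log-density $h$ of $Z$ has bounded first and second derivatives. Hence (2.1) holds with the bounded score $S=-h'/3$.

## 3 Main results

### 3.1 Information-Theoretic Limit: Universality of the Free Energy and MMSE

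**Definition 3.1 (Free Energy).** For $\mathbf x\in[-b,b]^N$ and a finite non-zero measure $\mu$ on $[-b,b]^N$, let

$$
\Phi_N(\mathbf x,\mu)=\frac1N\,\mathbb E\Big[\log\int\prod_{i<j}L_{M_{ij}}(Y_{ij})\,\mu(\mathrm d\mathbf m)\ \Big|\ \mathbf x\Big].
$$

Let $\Phi_N^{(G)}$ be the same quantity for the Gaussian channel. The free energies of [16] are

$$
F_N(g,\pi)=\mathbb E\,\Phi_N(\mathbf x,\pi^{\otimes N}),\qquad
F_N^{(G)}(\Delta,\pi_k)=\mathbb E\,\Phi^{(G)}_N(\mathbf x,\pi^{\otimes N}).
$$

**Theorem 3.1 (Gaussian Approximation of the Free Energy).** *Under Hypotheses 2.1 and 2.2, there are constants $C$ and $N_0$, depending only on the channel and on $b$, such that for all $N\ge N_0$ and all $\mathbf x$, $\mu$ as above,*

$$
\big|\Phi_N(\mathbf x,\mu)-\Phi_N^{(G)}(\mathbf x,\mu)\big|\le CN^{-1/(2k)} .
\tag{3.1}
$$

*In particular,*

$$
\big|F_N(g,\pi)-F_N^{(G)}(\Delta,\pi_k)\big|\le CN^{-1/(2k)} .
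$$

*Both bounds remain true if the diagonal is observed in either model.*

**Proof.** Making one observation Gaussian changes the expected log-partition function by $O(N^{-1-1/(2k)})$, and there are fewer than $N^2$ observations. The details are in Appendix A. ∎

The measure $\mu$ may depend on $\mathbf x$. Restricting $\pi^{\otimes N}$ to a set of positive mass gives the universality of the constrained free energies. The mutual information is covered as well, since

$$
\tfrac1N I(\mathbf x;\mathbf Y)=\mathbb E\,\Phi_N(\mathbf x,\delta_{\mathbf x})-F_N(g,\pi).
$$

For the Gaussian model it is known [2, 6, 14] that $F_N^{(G)}(\Delta,\pi_k)$ converges to $\mathsf F=\sup_{q\ge0}\mathcal F(q)$, where

$$
\mathcal F(q)=-\frac{q^2}{4\Delta}+\mathbb E\log\int\exp\Big(\sqrt{\tfrac q\Delta}\,Gs+\frac{q\tilde xs}{\Delta}-\frac{qs^2}{2\Delta}\Big)\pi_k(\mathrm ds),
$$

with $G\sim\mathsf N(0,1)$ and $\tilde x\sim\pi_k$ independent. Theorem 3.1 therefore gives $F_N(g,\pi)\to\mathsf F$.

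**Corollary 3.2 (Universality of the Overlap and MMSE).** *Assume in addition that $\rho=\mathbb E x_1^{2k}>0$ and that $\mathcal F$ has a unique maximizer $q_\star$. Let $\mathbf m$ be a sample from the posterior, and set $R=\frac1N\sum_ix_i^km_i^k$ and $\mathbf X=\mathbf x^k(\mathbf x^k)^\top$. Then $|R|\to q_\star$ in probability, and*

$$
\frac{\mathbb E\|\mathbf X-\mathbb E[\mathbf X\mid\mathbf Y]\|_F^2}{\mathbb E\|\mathbf X\|_F^2}\longrightarrow1-\Big(\frac{q_\star}{\rho}\Big)^2 .
$$

**Proof.** We apply (3.1) to a prior tilted towards atypical overlaps. See Appendix B. ∎

### 3.2 Decomposition of the Fisher Matrix

Here we include the diagonal and let $\mathbf S=(S(Y_{ij}))_{i,j}$ be the symmetric Fisher matrix. The next result is not used in the proofs above.

**Theorem 3.3 (Spiked Decomposition).** *Assume Hypotheses 2.1 and 2.2 and $\|S\|_{12}<\infty$. One can couple $(\mathbf x,\mathbf Y)$ with a symmetric matrix $\mathbf Z$, independent of $\mathbf x$, whose entries for $i\le j$ are i.i.d. with the law of $S$ under $P_0$, so that*

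$$
\frac{\mathbf S}{\sqrt N}=\frac{\mathbf Z}{\sqrt N}+\frac{\mathbf x^k(\mathbf x^k)^\top}{\Delta N}+\mathbf E,
\qquad \|\mathbf E\|_{\rm op}\le C\big(N^{-1/(2k)}+N^{-1/4}\big)
$$

*with probability tending to one.*

**Proof.** Each observation is maximally coupled with a sample from $P_0$. See Appendix C. ∎

For $k\ge2$ this is the rate stated in [16, Thm. D.1]. That statement has neither the term $N^{-1/4}$ nor the extra moment assumption. Appendix D shows that the term is necessary for $k=1$, and that a third moment is not enough for even $k$.

## References

[1] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab. 44 (2016).

[2] J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur and L. Zdeborová, *Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula*, NIPS 2016.

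[3] P. Carmona and Y. Hu, *Universality in Sherrington–Kirkpatrick's spin glass model*, Ann. Inst. H. Poincaré Probab. Statist. 42 (2006).

[4] S. Chatterjee, *A generalization of the Lindeberg principle*, Ann. Probab. 34 (2006).

[5] Y. Deshpande, E. Abbe and A. Montanari, *Asymptotic mutual information for the two-groups stochastic block model*, arXiv:1507.08685.

[6] A. El Alaoui and F. Krzakala, *Estimation in the spiked Wigner model: A short proof of the replica formula*, ISIT 2018, arXiv:1801.01593.

[7] A. El Alaoui, F. Krzakala and M. I. Jordan, *Fundamental limits of detection in the spiked Wigner model*, Ann. Statist. 48 (2020), arXiv:1806.09588.

[8] F. Guerra and F. L. Toninelli, *The high temperature region of the Viana–Bray diluted spin glass model*, J. Stat. Phys. 115 (2004).

[9] A. Guionnet, J. Ko, F. Krzakala and L. Zdeborová, *Estimating rank-one matrices with mismatched prior and noise: universality and large deviations*, arXiv:2306.09283.

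[10] I. A. Ibragimov and R. Z. Khas'minskii, *Weak signal transmission in a memoryless channel*, Problems Inform. Transmission 8 (1972).

[11] S. B. Korada and A. Montanari, *Applications of the Lindeberg principle in communications and statistical learning*, IEEE Trans. Inform. Theory 57 (2011).

[12] F. Krzakala, J. Xu and L. Zdeborová, *Mutual information in rank-one matrix estimation*, ITW 2016, arXiv:1603.08447.

[13] D. Kunisky, *Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing*, arXiv:2403.07862.

[14] M. Lelarge and L. Miolane, *Fundamental limits of symmetric low-rank matrix estimation*, Probab. Theory Related Fields 173 (2019).

[15] T. Lesieur, F. Krzakala and L. Zdeborová, *MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel*, Allerton 2015.

[16] P. Mergny, J. Ko, F. Krzakala and L. Zdeborová, *Fundamental limits of non-linear low-rank matrix estimation*, COLT 2024, arXiv:2403.04234.

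[17] V. V. Prelov and E. C. van der Meulen, *An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals*, IEEE Trans. Inform. Theory 39 (1993).

[18] W. Zou and G. Reeves, *Free energy universality in tensor estimation via generic chaining*, arXiv:2605.30636.

[19] W. Zou and G. Reeves, *Gaussian comparison theorems for high-dimensional posterior inference*, arXiv:2609.15791.

Statement numbers for [6, 7, 16] refer to the arXiv versions.

## A Proof of Universality of the Free Energy (Theorem 3.1)

### A.1 Outline of the Proof

The next lemma says that the contribution of one observation depends on the channel only through $k$ and $\Delta$. We prove it in A.2 and sum it over the observations in A.3. Lemma 2.1 is proved in A.4.

**Lemma A.1 (Contribution of One Entry).** *Assume Hypothesis 2.2, and let $\delta>0$ be small enough. Let $|w|\le\delta$, let $\nu$ be a probability measure on $[-\delta,\delta]$, and set*

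$$
\lambda=\log\int L_t\,\nu(\mathrm dt),\qquad a=\int t^k\,\nu(\mathrm dt).
$$

*Then, with constants depending only on the channel, $\mathbb E_w|\lambda|=O(1)$ and*

$$
\mathbb E_w\lambda=\frac1\Delta\Big(w^ka-\frac{a^2}2\Big)+O(\delta^{2k+1}).
$$

### A.2 Proof of the One-Entry Estimate (Lemma A.1)

For $z>-1$, bound $|s|$ by $|z|$ in the numerators of $\int_0^z\frac{s\,\mathrm ds}{1+s}$ and $\int_0^z\frac{s^2\,\mathrm ds}{1+s}$. This gives

$$
|\log(1+z)-z|\le|z\log(1+z)|,\qquad
\Big|\log(1+z)-z+\frac{z^2}2\Big|\le z^2|\log(1+z)| .
\tag{A.1}
$$

Put $u=\int(L_t-1)\,\nu(\mathrm dt)$ and $v=L_w-1$, so that $\lambda=\log(1+u)$. By concavity of the logarithm,

$$
\int\ell_t\,\nu(\mathrm dt)\le\lambda\le u .
$$

By Hypothesis 2.2, both $\|\ell_t\|_3$ and $\|L_t-1\|_3$ are $O(\delta^k)$ for $|t|\le\delta$. Minkowski's inequality then gives

$$
\|u\|_3+\|v\|_3+\|\lambda\|_3=O(\delta^k).
$$

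In particular, $\mathbb E_w|\lambda|=\mathbb E_0[(1+v)|\lambda|]=O(1)$. By (A.1) with $z=u$ and Hölder's inequality,

$$
\mathbb E_w\lambda=\mathbb E_0\lambda+\mathbb E_0[v\lambda]
=\mathbb E_0u-\tfrac12\mathbb E_0u^2+\mathbb E_0[uv]+O(\delta^{3k}).
\tag{A.2}
$$

The first term vanishes, because $\mathbb E_0L_t=1$ for every $t$.

It remains to evaluate the two quadratic terms. The first inequality of (A.1) gives $|L_t-1-\ell_t|\le|L_t-1||\ell_t|$, whose $L^{3/2}$ norm is $O(|t|^{2k})$. With Hypothesis 2.2, this yields

$$
\|L_t-1-t^kS\|_{3/2}=O(|t|^{k+1}).
\tag{A.3}
$$

Thus $u-aS$ and $v-w^kS$ have $L^{3/2}$ norms $O(\delta^{k+1})$. Apply Hölder's inequality to

$$
u^2-a^2S^2=(u-aS)(u+aS),\qquad uv-aw^kS^2=(u-aS)v+aS(v-w^kS).
$$

We obtain

$$
\mathbb E_0u^2=\frac{a^2}\Delta+O(\delta^{2k+1}),\qquad
\mathbb E_0[uv]=\frac{aw^k}\Delta+O(\delta^{2k+1}).
$$

Substituting in (A.2) proves the lemma, since $3k\ge2k+1$. ∎

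### A.3 Proof of the Gaussian Approximation (Theorem 3.1)

Fix $\mathbf x$ and $\mu$. Let $\delta=b^2N^{-1/(2k)}$, which bounds every $|W_{ij}|$ and $|M_{ij}|$. Number the pairs $i<j$ by $e=1,\dots,n$. Draw $Y_e\sim P_{W_e}$ and $\widetilde Y_e\sim\widetilde P_{W_e}$, all independent. Writing $\widetilde L$ for the Gaussian likelihood ratio, set

$$
\mathcal Z_r=\int\prod_{e\le r}\widetilde L_{M_e}(\widetilde Y_e)\prod_{e>r}L_{M_e}(Y_e)\,\mu(\mathrm d\mathbf m),\qquad 0\le r\le n .
$$

The integrals $\mathcal Z_{r-1}$ and $\mathcal Z_r$ differ only in the $r$-th factor. Delete that factor. Let $\mathcal Z'$ be the mass of the resulting measure on $\mathbf m$, and let $\nu$ be the law of $M_r$ under its normalization. Then

$$
\log\frac{\mathcal Z_{r-1}}{\mathcal Z'}=\log\int L_t(Y_r)\,\nu(\mathrm dt),\qquad
\log\frac{\mathcal Z_r}{\mathcal Z'}=\log\int\widetilde L_t(\widetilde Y_r)\,\nu(\mathrm dt).
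$$

All these log-partition functions are integrable: start from $\mu$, insert the factors one at a time, and use $\mathbb E_w|\lambda|=O(1)$ at each insertion.

The measure $\nu$ is independent of $(Y_r,\widetilde Y_r)$. Condition on it and apply Lemma A.1 to each channel with $w=W_r$. The channels have the same $k$ and $\Delta$, so the main terms cancel:

$$
|\mathbb E\log\mathcal Z_{r-1}-\mathbb E\log\mathcal Z_r|\le C\delta^{2k+1}.
$$

Summing over $r$ gives

$$
\big|\Phi_N(\mathbf x,\mu)-\Phi^{(G)}_N(\mathbf x,\mu)\big|
=\frac1N|\mathbb E\log\mathcal Z_0-\mathbb E\log\mathcal Z_n|
\le CN\delta^{2k+1}=Cb^{4k+2}N^{-1/(2k)} .
$$

This is (3.1). Taking $\mu=\pi^{\otimes N}$ and averaging over $\mathbf x$ gives the bound on $F_N$. Finally, by Lemma A.1 each diagonal observation changes the expected log-partition function by $O(\delta^{2k})=O(1/N)$. The whole diagonal therefore changes $\Phi_N$ or $\Phi_N^{(G)}$ by $O(1/N)$. ∎

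### A.4 Proof of the Sufficient Condition (Lemma 2.1)

Only the bound on $\|L_w-1\|_3$ needs an argument. For $0<|w|\le w_0/3$, put $w_1=w_0\operatorname{sgn}w$ and $\theta=(w/w_1)^k\in(0,1/3]$. Using (2.1) at $w$ and at $w_1$ gives $\ell_w\le\theta(\ell_{w_1}+c)$, where $c=2Cw_0^{k+1}$.

By convexity, $e^{st}-1\le se^t$ for $s\in[0,1]$. Taking $s=3\theta$ and $t=(\ell_{w_1}+c)/3$, we get

$$
\ell_w\le L_w-1\le3\theta\,(e^cL_{w_1})^{1/3}.
$$

The left side has $L^3$ norm $O(|w|^k)$ by (2.1). The right side has $L^3$ norm $3\theta e^{c/3}=O(|w|^k)$, because $\mathbb E_0L_{w_1}=1$. ∎

## B Proof of Universality of the Overlap and MMSE (Corollary 3.2)

Write $\langle\cdot\rangle$ and $\langle\cdot\rangle_G$ for the posterior averages in the two models. Fix $\varepsilon>0$ and let $A=\{\,||R|-q_\star|\ge\varepsilon\,\}$.

### B.1 The Gaussian Model

We need the following known fact, see [7, Sec. 7.3]: for some $c>0$ and all large $N$,

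$$
\mathbb E\langle\mathbf 1_A\rangle_G\le e^{-cN}.
\tag{B.1}
$$

We recall how it follows from the bound on the Franz–Parisi potential in [6, Prop. 3 and Lem. 6]. Let $\mu_r$ be the restriction of $\pi^{\otimes N}$ to $\{R\in[r,r+\eta)\}$. That bound, with its free parameter set to $|r|$, reads

$$
\Phi_N^{(G)}(\mathbf x,\mu_r)\le\frac1N\sum_ih_r(x_i^k)+\frac{\eta^2}{2\Delta}+O(1/N),
\qquad \mathbb E\,h_r(x_1^k)\le\mathcal F(|r|),
$$

where

$$
h_r(t)=-\frac{r^2}{4\Delta}+\mathbb E_G\log\int\exp\Big(\sqrt{\tfrac{|r|}\Delta}\,Gs+\frac{rts}\Delta-\frac{|r|s^2}{2\Delta}\Big)\pi_k(\mathrm ds).
$$

On the compact set $T=\{r:|r|\le b^{2k},\ ||r|-q_\star|\ge\varepsilon\}$, we have $\mathcal F(|r|)\le\mathsf F-5\kappa$ for some $\kappa>0$. Choose $\eta$ with $\eta^2/(2\Delta)<\kappa$, and cover $T$ by finitely many intervals $[r,r+\eta)$ with $r\in T$. Those with $\mu_r=0$ can be ignored.

Three quantities concentrate at an exponential rate in $N$:

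- Given $\mathbf x$, each log-partition function divided by $N$ is an $O(N^{-1/2})$-Lipschitz function of the Gaussian noise.
- The average $\frac1N\sum_ih_r(x_i^k)$ has bounded independent terms.
- The function $\mathbf x\mapsto\Phi_N^{(G)}(\mathbf x,\pi^{\otimes N})$ has bounded differences $O(1/N)$.

So, outside an event of exponentially small probability, each restricted partition function is at most $e^{N(\mathsf F-2\kappa)}$ and the full one is at least $e^{N(\mathsf F-\kappa)}$. This gives (B.1).

### B.2 Transfer to the Non-Linear Model

Apply (3.1) to $\mu=e^{cN\mathbf 1_A}\pi^{\otimes N}$ and to $\mu=\pi^{\otimes N}$, and subtract. Using Jensen's inequality twice, and then (B.1),

$$
cN\,\mathbb E\langle\mathbf 1_A\rangle
\le\mathbb E\log\langle e^{cN\mathbf 1_A}\rangle
\le\log\mathbb E\langle e^{cN\mathbf 1_A}\rangle_G+2CN^{1-1/(2k)}
\le\log2+2CN^{1-1/(2k)} .
$$

Hence $\mathbb E\langle\mathbf 1_A\rangle\to0$, which proves $|R|\to q_\star$ in probability. Since $R$ is bounded, $\mathbb E\langle R^2\rangle\to q_\star^2$. The formula for the MMSE follows from $\mathbb E\|\mathbf X\|_F^2/N^2\to\rho^2$ and

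$$
\mathbb E\|\mathbf X-\mathbb E[\mathbf X\mid\mathbf Y]\|_F^2=\mathbb E\|\mathbf X\|_F^2-N^2\,\mathbb E\langle R^2\rangle .\qquad∎
$$

## C Proof of the Spiked Decomposition of the Fisher Matrix (Theorem 3.3)

We use the following bound [1, Cor. 3.12 and Rem. 3.13]. Let $\mathbf H$ be an $N\times N$ symmetric matrix with independent centered entries for $i\le j$. If $|H_{ij}|\le\sigma_*$ and $\max_i\sum_j\mathbb EH_{ij}^2\le\sigma^2$, then for a universal constant $C$ and all $t\ge0$,

$$
\mathbb P(\|\mathbf H\|_{\rm op}\ge C\sigma+t)\le Ne^{-t^2/(C\sigma_*^2)} .
\tag{C.1}
$$

Condition on $\mathbf x$. Independently for each $i\le j$, take a maximal coupling of $Y_{ij}\sim P_w$ and $Y^0_{ij}\sim P_0$, where $w=W_{ij}$. On the event that they differ, their sub-probability laws are $(L_w-1)_+P_0$ and $(L_w-1)_-P_0$. Set $Z_{ij}=S(Y^0_{ij})$. The conditional law of $\mathbf Z$ does not depend on $\mathbf x$, so the two are independent.

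Let $\mathbf D=\mathbf S-\mathbf Z$. By (A.3) and Hölder's inequality, for $p\in\{2,8\}$,

$$
\mathbb ED_{ij}=\mathbb E_0[S(L_w-1)]=\frac{x_i^kx_j^k}{\Delta\sqrt N}+O(N^{-1/2-1/(2k)}),
$$

$$
\mathbb E|D_{ij}|^p\le2^{p-1}\,\mathbb E_0\big[|S|^p|L_w-1|\big]=O(N^{-1/2}).
$$

Put $D'_{ij}=D_{ij}\mathbf 1\{|D_{ij}|\le N^{1/5}\}$. The case $p=8$ gives $\mathbb P(\mathbf D'\ne\mathbf D)=O(N^{-1/10})$ and $|\mathbb ED'_{ij}-\mathbb ED_{ij}|=O(N^{-19/10})$. Bounding the operator norm by $N$ times the largest entry,

$$
\Big\|\mathbb E\mathbf D'-\frac{\mathbf x^k(\mathbf x^k)^\top}{\Delta\sqrt N}\Big\|_{\rm op}=O(N^{1/2-1/(2k)}).
$$

Now apply (C.1) to $\mathbf D'-\mathbb E\mathbf D'$, with $\sigma=O(N^{1/4})$, $\sigma_*=2N^{1/5}$ and $t=N^{1/4}$. Its norm is $O(N^{1/4})$ with probability tending to one, uniformly in $\mathbf x$. Dividing by $\sqrt N$ completes the proof. ∎

## D Remarks on the Hypotheses

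In all the examples below, $\pi=\delta_1$ and $w=N^{-1/(2k)}$, so that $F_N=\frac{N-1}2\,\mathbb E_w\ell_w$.

**The printed hypothesis of [16] —** It asks for some $K\ge k$ such that $g(y,\cdot)\in C^{2K+1}$ and $g^{(j)}(\cdot,0)$ is integrable for $K<j\le2K$. It also asks that $g^{(2k)}(\cdot,0)$ and $g^{(2k+1)}(\cdot,0)$ be bounded. This does not imply universality, even together with (a) and (c).

Under $P_0$, let $G$ be standard Gaussian. Let $V$ be an independent, centered, spectrally negative $3/2$-stable variable, normalized by $\mathbb E_0e^{tV}=e^{t^{3/2}}$ for $t\ge0$. Both can be realized as functions of a single output $y$ uniform on $[0,1]$. Define

$$
\ell_w=w^3G+w^4V-\tfrac32w^6 .
$$

Then $\mathbb E_0e^{\ell_w}=1$, so this is a channel, with $k=3$ and $\Delta=1$. The printed hypothesis holds with $K=3$, and $g^{(7)}\equiv0$. However, $\mathbb E_wG=w^3$ and $\mathbb E_wV=\frac32w^2$, so $\mathbb E_w\ell_w=w^6$. Thus $F_N\to1/2$, whereas $F_N^{(G)}\to1/4$.

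**The term $N^{-1/4}$ in Theorem 3.3 —** Take $p_{\rm out}(y\mid w)=e^{yw}/(2\cosh w)$ on $\{\pm1\}$, so that $k=\Delta=1$ and $S(y)=y$. Under any coupling, the matrix $\mathbf D=\mathbf S-\mathbf Z=\mathbf 1\mathbf 1^\top/\sqrt N+\sqrt N\,\mathbf E$ has entries in $\{0,\pm2\}$. If $\|\mathbf E\|_{\rm op}\le1/2$, then

$$
N^{3/2}\le2\,\mathbf 1^\top\mathbf D\mathbf 1\le\|\mathbf D\|_F^2\le\big(\sqrt N+N\|\mathbf E\|_{\rm op}\big)^2 .
$$

Hence $\|\mathbf E\|_{\rm op}\ge N^{-1/4}-N^{-1/2}$.

**The moment assumption in Theorem 3.3 —** Let $k$ be even. Let $S$ be centered and bounded above, with $P_0(S<-s)\sim s^{-7/2}$, and put $L_w=e^{w^kS}/\mathbb E_0e^{w^kS}$. Lemma 2.1 applies to this channel. With probability tending to one, $\mathbf Z$ has an entry below $-N^{0.55}$, while $\mathbf S$ has none below $-N^{0.52}$. So $\|\mathbf E\|_{\rm op}\to\infty$ in probability under every coupling, although Theorem 3.1 holds. We have not tried to optimize the exponent $12$.
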